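# Minimum work connection between non-equilibrium steady states: sharp speed limits for the Brownian gyrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum irreversible work $W_{\min}$ needed to connect exactly, in a time $t_f$, two steady states of a Brownian gyrator with unequal bath temperatures. The controls are the common stiffness $k$ and the coupling $u$ of a harmonic trap, unrestricted in sign and size, and the target has non-zero coupling. Patrón, Plata and Prados proved that $t_fW_{\min}\ge\mathcal D^2$, where $\mathcal D$ is the distance between the two states in the quadrant of normal-mode widths, and asked for a tighter bound. When $|u|/k$ differs between the two states, we obtain explicit inequalities that contain theirs and are sharp for $t_f\to0$. In this limit, $\mathcal D$ is replaced by the length of a billiard path, which bounces on a wall of the quadrant if $|u|/k$ increases and visits the corner if it decreases. These lengths do not vanish as the two states approach each other. When $|u|/k$ is reduced by a large factor, we find a formula for $t_fW_{\min}$ that is asymptotically exact, uniformly in $t_f$. We also show that $\mathcal D^2$ is the limit for $t_f\to\infty$, and list all the cases in which it is attained in a finite time.

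## I. Introduction

Driving a Brownian system between two prescribed states in a finite time $t_f$ has an energetic cost. For an overdamped particle in a single bath, with full control of the potential, the minimum irreversible work is a squared Wasserstein distance divided by $t_f$ [1,2]. In a one-dimensional harmonic trap, the optimal protocol makes the width of the distribution linear in time [1]. Less is known when the control is limited. Bounded stiffness has been studied in one dimension [3], partial control of multidimensional traps mainly for slow driving [4], and more general potentials by numerical optimal control [5].

The Brownian gyrator (BG) [6] is a natural system in which to ask the same question for non-equilibrium steady states (NESSs). It is a particle in a planar harmonic trap whose two coordinates feel different temperatures. Finite-time connections between its NESSs were built in Ref. [7]. Work has also been optimised over cycles in which the whole stiffness matrix is controlled [8,9].

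Patrón, Plata and Prados [10] studied the fastest connections between NESSs with two controls, the common stiffness $k$ of both coordinates and their coupling $u$. They also proved the speed limit $t_fW\ge\mathcal D^2$ for the irreversible work $W$. They observed that the protocol that would saturate it misses the target value of a cross-correlation. They left open the minimisation of $W$, even for unconstrained $(k,u)$, and asked for a tighter bound and whether the minimum is proportional to $t_f^{-1}$. We know of no later improvement of their inequality.

Here we determine how far it can be improved. Throughout, the temperatures are different, the target is coupled, and $(k,u)$ may take any real values unless otherwise stated. For every pair of NESSs with different values of $|u|/k$, we find the infimum and the supremum of $t_fW_{\min}$ over $t_f$. The infimum is $\mathcal D^2$. The supremum, approached for $t_f\to0$, is the squared length of a billiard path, and its ratio to $\mathcal D^2$ can be arbitrarily large. The reason is that the cross-correlation can only change quickly while the distribution is strongly squeezed. Increasing $|u|/k$ requires squeezing one normal mode, and decreasing it requires squeezing both at once.

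The fast limit needs repulsive potentials. However, the corner also governs slow connections with confining potentials, provided that $|u|/k$ is reduced by a factor exponentially large in $t_f$. We obtain the exact crossover function for this regime.

Section II rewrites the dynamics as a problem of paths in a quadrant. The new speed limits are derived in Sec. III, and the main results are stated in Sec. IV. Section V builds the protocols that match the bounds. Section VI describes the dependence on the target state, and Sec. VII concludes. The asymptotic estimates are proved in the appendices.

## II. Model

The potential is $U=\frac k2(x^2+y^2)+uxy$, the friction coefficient is $\gamma$, and the bath temperatures are $T_x\ne T_y$. The normal modes are $q_{1,2}=(x\pm y)/\sqrt2$. We measure stiffness in a fixed unit $k_0$, time in units of $\gamma/k_0$, and energy in units of $k_B(T_x+T_y)$. Starting from a NESS, the distribution remains a centred Gaussian. Its scaled moments

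$$z_{1,2}=\frac{k_0\langle q_{1,2}^2\rangle}{k_B(T_x+T_y)},\qquad z_3=\frac{k_0\langle q_1q_2\rangle}{k_B(T_x-T_y)}$$

obey [10]

$$\dot z_j=1-2\omega_jz_j,\qquad \omega_1=k+u,\quad\omega_2=k-u,\quad\omega_3=k.\tag{1}$$

For $|u|<k$, the NESS is $z_j=1/(2\omega_j)$. A *protocol* is a pair of bounded measurable functions $(k(t),u(t))$ on $[0,t_f]$, with no common bound imposed. It is a *connection* if it takes the NESS of $(k_i,u_i)$ to the NESS of $(k_f,u_f)$.

Let $\sigma_j=\sqrt{z_j}$, $j=1,2$, be the widths of the modes. The mean absorbed heat is $\frac12\sum_{j=1}^2\int\omega_j\dot z_j\,dt$. By Eq. (1), the mean work is thus the increment of the state function $\langle U\rangle-\frac12\ln(\sigma_1\sigma_2)$ plus the irreversible work [10]

$$W=\int_0^{t_f}|\dot{\boldsymbol\sigma}|^2\,dt,\qquad\boldsymbol\sigma=(\sigma_1,\sigma_2).\tag{2}$$

Protocols correspond one-to-one to Lipschitz paths that start at $\boldsymbol\sigma_i$ and stay in the open quadrant $\sigma_1,\sigma_2>0$, through

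$$\omega_j=\frac{1-2\sigma_j\dot\sigma_j}{2\sigma_j^2},\qquad j=1,2.\tag{3}$$

We call the two axes the *walls* and the origin the *corner*. We use polar coordinates measured from the diagonal,

$$\sigma_1=r\cos(\tfrac\pi4+\phi),\qquad\sigma_2=r\sin(\tfrac\pi4+\phi),\qquad|\phi|<\tfrac\pi4.\tag{4}$$

The third moment is described by $\rho=z_3/(\sigma_1\sigma_2)$. Since $\omega_1+\omega_2=2\omega_3$, the controls drop out of its evolution equation:

$$\dot\rho=\lambda(c-\rho),\qquad c\equiv\cos2\phi,\qquad\lambda\equiv\frac1{2\sigma_1^2}+\frac1{2\sigma_2^2}=\frac2{r^2c^2}.\tag{5}$$

Thus $\rho(t)$ is a weighted average of $\rho(t_0)$ and of the values of $c$ on $[t_0,t]$, with a positive weight on $\rho(t_0)$. We use this *averaging property* repeatedly. In particular, $0<\rho\le1$, and we may define $\eta=\sqrt{1-\rho^2}$. At a NESS,

$$r^2=\frac k{k^2-u^2},\qquad\sin2\phi=\frac uk,\qquad\rho=c,\qquad\eta=\frac{|u|}k,\qquad\lambda=2k.\tag{6}$$

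Therefore, a path from $\boldsymbol\sigma_i$ to $\boldsymbol\sigma_f$ is a connection if and only if its *mismatch* vanishes, where the mismatch is

$$M\equiv c(t_f)-\rho(t_f)=\int_0^{t_f}\dot c(t)\,\exp\Big(-\int_t^{t_f}\lambda\,dt'\Big)\,dt.\tag{7}$$

By Eq. (5), $M$ is continuous under uniform convergence of paths within a compact subset of the quadrant.

The geometry of the end points enters through

$$\alpha=|\phi_f-\phi_i|,\qquad\ell^2(\theta)=r_i^2+r_f^2-2r_ir_f\cos\theta,\qquad m_j=\sigma_{j,i}\,\sigma_{j,f},\qquad m=\min(m_1,m_2).\tag{8}$$

The straight segment has length $\mathcal D=\ell(\alpha)$. The shortest path through the corner has length $r_i+r_f=\ell(\pi)$. By reflection, the shortest path touching the wall $\sigma_j=0$ has squared length $\mathcal D^2+4m_j$. Note also that $m_2-m_1=r_ir_f\sin(\phi_i+\phi_f)$.

## III. Speed limits for the Brownian gyrator

Let $\boldsymbol\Delta=\boldsymbol\sigma_f-\boldsymbol\sigma_i$, and write $\dot{\boldsymbol\sigma}=\boldsymbol\Delta/t_f+\boldsymbol h$. Since $\boldsymbol h$ has zero mean,

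$$W=\frac{\mathcal D^2}{t_f}+\|\boldsymbol h\|_2^2,\tag{9}$$

which gives the speed limit of Ref. [10]. To improve it, we first find the cost of squeezing, and then the amount of squeezing that Eq. (5) demands.

### A. The cost of squeezing

Let $y>0$ be Lipschitz on $[0,t_f]$, with end values $y_i$ and $y_f$, and let $S=\int_0^{t_f}y^{-2}dt$. For every real $\theta$,

$$\int_0^{t_f}\dot y^2\,dt\ge\frac{y_i^2+y_f^2-2y_iy_f\cos\theta}{t_f}-\frac{\theta^2}S.\tag{10}$$

Indeed, the plane curve $\zeta(t)=y(t)\exp\big(\mathrm i\,\theta S^{-1}\int_0^ty^{-2}dt'\big)$ satisfies $\int|\dot\zeta|^2dt=\int\dot y^2dt+\theta^2/S$. By the Cauchy–Schwarz inequality, this is at least $|\zeta(t_f)-\zeta(0)|^2/t_f$.

For $0<\theta<\pi$, equality holds for the *chord profile*

$$y(t)=\Big|\Big(1-\frac t{t_f}\Big)y_i+\frac t{t_f}\,y_f\,e^{\mathrm i\theta}\Big|,\qquad S=\frac{t_f\,\theta}{y_iy_f\sin\theta}.\tag{11}$$

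To see this, note that uniform motion along the chord has constant angular momentum $y_iy_f\sin\theta/t_f$. This gives the stated value of $S$ and shows that $\zeta$ is the chord itself. The argument uses the classical relation between free planar motion and the Ermakov–Pinney equation [11].

### B. Decreasing the relative coupling

Equation (5) gives the identity

$$r^2\frac{d\eta^2}{dt}+2\eta^2=\frac2{c^2}\left[(c-\rho)^2+\rho^2(1-c^2)\right]\ge0.\tag{12}$$

Hence, for any $t_1<t_f$,

$$\eta(t_f)\ge\eta(t_1)\exp\Big(-\int_{t_1}^{t_f}\frac{dt}{r^2}\Big).\tag{13}$$

No protocol, repulsive or not, can therefore reach $u_f=0$ from $u_i\ne0$. This is why we assume $u_f\neq0$.

Let $\eta_f<\eta_i$ and $\Lambda=\ln(\eta_i/\eta_f)$. Every connection has $S\equiv\int r^{-2}dt\ge\Lambda$. Now $W=\int\dot r^2dt+\int r^2\dot\phi^2dt$, and the second integral is at least $\alpha^2/S$ by the Cauchy–Schwarz inequality. Applying Eq. (10) to $r$, we obtain

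$$t_fW\ge\max_{\alpha\le\theta\le\pi}\left[\ell^2(\theta)-(\theta^2-\alpha^2)\frac{t_f}\Lambda\right].\tag{14}$$

The choice $\theta=\alpha$ recovers the bound of Ref. [10].

### C. Increasing the relative coupling

Let $\eta_f>\eta_i$ and $\Gamma=\ln(\rho_i/\rho_f)$. Since $\dot\rho\ge-\lambda\rho$, every connection satisfies

$$S_1+S_2\ge2\Gamma,\qquad S_j\equiv\int_0^{t_f}\sigma_j^{-2}\,dt.\tag{15}$$

One of the modes thus has $S_j\ge\Gamma$. We apply Eq. (10) to this mode with angle $\theta$, and to the other with angle zero. The result is

$$t_fW\ge\mathcal D^2+\max_{0\le\theta\le\pi}\left[2m(1-\cos\theta)-\theta^2\frac{t_f}\Gamma\right].\tag{16}$$

Here the bound of Ref. [10] corresponds to $\theta=0$.

## IV. Control problem for the minimum work. Main results

Let $W_{\min}(t_f)$ be the infimum of $W$ over all connections of duration $t_f$, and define

$$A(t_f)=t_fW_{\min}(t_f).\tag{17}$$

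This is the best constant in the speed limit at time $t_f$. All the results below assume $T_x\ne T_y$, $|u_i|<k_i$ and $0<|u_f|<k_f$. Their lower bounds remain valid for any smaller control set. We indicate when the upper bounds also hold in the control set of Ref. [10], namely $|u|\le k\le k_{\max}$.

**Result 1 (billiard law).** Connections exist for every $t_f>0$, and $\mathcal D^2\le A(t_f)<(r_i+r_f)^2$. Moreover:

(a) If $\eta_f<\eta_i$, let $\mathcal L=r_i+r_f$. For every $t_f$,

$$\mathcal L^2-\frac{\pi^2-\alpha^2}\Lambda\,t_f\le A(t_f)<\mathcal L^2.\tag{18}$$

(b) If $\eta_f>\eta_i$, let $\mathcal L^2=\mathcal D^2+4m$. For every $t_f$,

$$\mathcal L^2-\frac{\pi^2}\Gamma\,t_f\le A(t_f)<\mathcal L^2.\tag{19}$$

For $t_f\to0$, one has more precisely

$$W_{\min}=\frac{\mathcal L^2}{t_f}-\frac{\pi^2}{2\Gamma}+O\big(t_f^{1/2}\big).\tag{20}$$

(c) If $u_f/k_f=-u_i/k_i$, then $A(t_f)$ has a limit $\mathcal L_*^2$ for $t_f\to0$. It is given by the variational formula (A2), and $\mathcal D^2<\mathcal L_*^2<\mathcal D^2+4m$.

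In cases (a) and (b), any sequence of connections with $t_f\to0$ and $t_fW\to\mathcal L^2$ converges uniformly in the variable $t/t_f$. The limit is the shortest path through the corner in case (a), and the shortest path touching a wall in case (b), traversed at constant speed.

The second result covers all connection times at once. For $L>0$, define

$$\Phi(a,L)=\max_{\theta\in\mathbb R}\left[\ell^2(\theta)-(\theta-a)^2\frac{t_f}L\right].\tag{21}$$

**Result 2 (strong decoupling).** If $\Lambda=\ln(\eta_i/\eta_f)\ge2$, then for every $t_f>0$

$$\big|A(t_f)-\Phi(\alpha,\Lambda)\big|\le2\pi r_ir_f\,\frac{1+\ln\Lambda}\Lambda.\tag{22}$$

The protocols giving the upper estimate are confining whenever $t_f>2(r_i+r_f)\max(r_i,r_f)$. If $u_f\to0$ with the initial state, $k_f$ and $t_f/\Lambda$ fixed, their stiffness stays bounded. In that limit, Eq. (22) therefore also holds in the control set of Ref. [10], for a large enough fixed $k_{\max}$.

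**Result 3 (weak driving).** Let either $t_f\to\infty$ with two fixed distinct states, or $\boldsymbol\sigma_i\to\boldsymbol\sigma_f$ with $t_f$ and the target fixed. Then

$$W_{\min}=\frac{\mathcal D^2}{t_f}+\frac{r_i^2\sin^2\alpha}{t_f\,[k_ft_f\coth(k_ft_f)-1]}+o\Big(\frac{\mathcal D^2}{t_f^2}\Big).\tag{23}$$

The same expansion holds in the control set of Ref. [10], for any fixed $k_{\max}>\max(k_i,k_f)$.

**Result 4 (saturation).** The equality $A(t_f)=\mathcal D^2$ holds in the following two cases, and in no other:

(i) $u_f/k_f=u_i/k_i$, for every $t_f$.

(ii) $u_iu_f<0$ and $\eta_f<\eta_i$, for exactly one value of $t_f$. With $p_{i,f}=\tan2\phi_{i,f}$, this value is the root of

$$I(t_f)\equiv\int_{p_i}^{p_f}\frac p{(1+p^2)^{3/2}}\exp\left[\frac{p\,t_f}{r_ir_f\sin(\phi_f-\phi_i)}\right]dp=0.\tag{24}$$

By Results 3 and 4, $W_{\min}$ is proportional to $t_f^{-1}$ if and only if $u_f/k_f=u_i/k_i$.

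The lower bounds in Eqs. (18) and (19) are Eqs. (14) and (16) at $\theta=\pi$. The strict upper bounds and Result 4 are proved in the next section. Appendix A completes Result 1, and Appendices B and C prove Results 2 and 3.

## V. Constructing the protocols

The map $u\to-u$ exchanges the two modes, so in all proofs we take $u_f>0$, i.e. $\phi_f>0$. In this section, $t_f$ is fixed and paths are traversed at constant speed.

On a straight leg, the angular momentum $J=r^2\dot\phi$ is constant. The variable $p=\tan2\phi$ then satisfies $\dot p=J\lambda$, and $c=(1+p^2)^{-1/2}$. Suppose that the last leg of a path goes from a point P to $\boldsymbol\sigma_f$, with $J\ne0$. Equation (7) becomes

$$M=M_{\rm P}\,e^{-(p_f-p_{\rm P})/J}-\int_{p_{\rm P}}^{p_f}\frac p{(1+p^2)^{3/2}}\,e^{-(p_f-p)/J}\,dp,\tag{25}$$

where $M_{\rm P}$ is the value of $c-\rho$ at P, so $|M_{\rm P}|\le1$. The exponents are non-positive, because $J$ has the sign of $p_f-p_{\rm P}$.

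### A. One-leg protocols

If $A(t_f)=\mathcal D^2$, Eq. (9) provides connections with $\|\boldsymbol h\|_2\to0$. They converge uniformly to the straight path, which therefore has $M=0$. The converse is clear. It remains to decide when the straight path is a connection.

If $\phi_i=\phi_f$, then $\dot c=0$ and $M=0$ for every $t_f$. Otherwise, Eq. (25) applies with ${\rm P}=\boldsymbol\sigma_i$, $M_{\rm P}=0$ and $J=r_ir_f\sin(\phi_f-\phi_i)/t_f$. Hence $M=0$ is equivalent to $I(t_f)=0$.

For $p_i\ge0$, the integrand of $I$ has one sign and there is no root. For $p_i<0$, differentiation under the integral shows that $I$ is strictly increasing. It goes from $I(0)=\rho_i-\rho_f$ to $+\infty$. A positive root thus exists exactly when $\rho_i<\rho_f$, and it is unique. This proves Result 4.

### B. Two-leg protocols near the corner

Fix $\varphi_1\in(\phi_f,\pi/4)$. Consider the path $\boldsymbol\sigma_i\to{\rm P}\to\boldsymbol\sigma_f$, where P has polar coordinates $(\epsilon,\varphi)$ with $0\le\varphi\le\varphi_1$. On the last leg, $J=O(\epsilon)$. For $\varphi=0$ and for $\varphi=\varphi_1$, the first term of Eq. (25) is exponentially small in $1/|J|$, and the integral concentrates at $p_f$. Thus

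$$\frac MJ\to-\frac{p_f}{(1+p_f^2)^{3/2}}\ne0,\qquad\epsilon\to0.$$

The signs of $J$ are opposite in these two cases. For small $\epsilon$, some intermediate $\varphi$ therefore gives $M=0$.

Seen from the corner, the angles between P and the two end points are bounded by a constant smaller than $\pi/2$. For small $\epsilon$, the legs are thus shorter than $r_i$ and $r_f$, respectively. Hence a connection always exists, and $A(t_f)<(r_i+r_f)^2$.

### C. Two-leg protocols near a wall

Let $\eta_f>\eta_i$, so that $\phi_f>|\phi_i|$ and $m=m_1<m_2$. Let Q be the point at which the shortest path touching $\sigma_1=0$ bounces. We now take P on the segment from $\boldsymbol\sigma_f$ to Q, excluding Q. By the triangle inequality, the path $\boldsymbol\sigma_i\to{\rm P}\to\boldsymbol\sigma_f$ has squared length strictly smaller than $\mathcal D^2+4m$.

For ${\rm P}=\boldsymbol\sigma_f$, we have $\rho_i>\rho_f$ and $c\ge\rho_f$ along the whole path. The averaging property gives $M<0$. As ${\rm P}\to{\rm Q}$, we have $p_{\rm P}\to+\infty$ and $J\to J_0<0$, so

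$$M\to\int_{p_f}^\infty\frac p{(1+p^2)^{3/2}}\,e^{-(p-p_f)/|J_0|}\,dp>0.$$

Some intermediate P gives a connection. Hence $A(t_f)<\mathcal D^2+4m$.

## VI. Minimum work as a function of the target state

Fix an initial state with $u_i\ne0$. The short-time constant $A(0^+)$ is discontinuous at the ray $u_f/k_f=u_i/k_i$. It equals $\mathcal D^2$ on the ray, $\mathcal D^2+4m$ on the side of stronger coupling, and $(r_i+r_f)^2$ on the side of weaker coupling. As the target approaches the initial state, these three values tend to

$$0,\qquad\frac2{k_i+|u_i|},\qquad\frac{4k_i}{k_i^2-u_i^2}.$$

The ratio $A/\mathcal D^2$ is thus unbounded. For the initial state $(k_i,u_i)=(1,0.5)$ used in Ref. [10], one finds:

| Target $(k_f,u_f)$ | $A(\infty)=\mathcal D^2$ | $A(0^+)=\mathcal L^2$ | Limiting path |
|---|---|---|---|
| $(1,0.6)$ | $0.0143$ | $1.305$ | wall |
| $(1,0.4)$ | $0.0080$ | $5.04$ | corner |

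The cost also depends on the direction of the connection, although $\mathcal D$ does not. Exchanging the initial and target states exchanges the wall and the corner.

Equation (23) shows how the enhancement starts for nearby states. For $k_ft_f\ll1$, its second term is approximately $3r_i^2\sin^2\alpha/(k_f^2t_f^3)$. This is the usual growth of the control energy of a linear system with one indirectly driven variable [12]. Result 1 shows that the non-linear dynamics cuts this growth off, and restores a $t_f^{-1}$ law with a larger constant.

The limits $t_f\to\infty$ and $u_f\to0$ do not commute. At fixed target, $A\to\mathcal D^2$ as $t_f\to\infty$. At fixed $t_f$, however long, $A\to(r_i+r_f)^2$ as $u_f\to0$. Result 2 interpolates between the two values on the time scale $t_f\sim\ln(1/|u_f|)$. In particular, the work stays finite as $u_f\to0$, even though $u_f=0$ cannot be reached.

Finally, Result 4 identifies the exceptions to the statement in Ref. [10] that the speed limit cannot be saturated. They occur with confining potentials too. If both $k+u$ and $k-u$ are larger in the target state, the straight path has $\dot\sigma_j<0$, and Eq. (3) gives $\omega_j>0$. Starting from $(1,0.5)$, the target $(2,1)$ is an example of case (i), and the target $(4,-1)$ of case (ii).

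## VII. Summary and discussion

For unconstrained controls $(k,u)$, a coupled target and $\eta_f\neq\eta_i$, the product $t_fW_{\min}$ lies between $\mathcal D^2$ and the squared billiard length $\mathcal L^2$. It approaches the first value for slow connections and the second for fast ones. The inequalities (14) and (16) hold at all times and are sharp in both limits.

None of the dimensionless results depends on $T_x-T_y$, as long as it is non-zero. For $T_x=T_y$, the cross-correlation vanishes identically and $A=\mathcal D^2$. This discontinuity comes from asking for an exact connection, since the physical correlation being corrected is proportional to $T_x-T_y$. Still, Eqs. (14) and (16) do not use the stationarity of the final state. They also apply to approximate connections, with all the parameters computed from the state actually reached.

Two questions remain open. We have no closed form for $A(t_f)$ at intermediate times when the change of $|u|/k$ is moderate. Also, the limit $t_f\to0$ uses repulsive potentials to expand the squeezed modes again, because a non-repulsive trap has $\dot z_j\le1$. In the control set of Ref. [10], our lower bounds remain valid, but we have not determined the minimum work near the minimum connection time.

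## Appendix A: Short connection times

We use the rescaled path $\boldsymbol X(\xi)=\boldsymbol\sigma(\xi t_f)$, $0\le\xi\le1$. Its action is $\int_0^1|\boldsymbol X'|^2d\xi=t_fW$. A sequence of such paths with bounded action has a subsequence that converges uniformly and weakly in $H^1$. The action of the limit is at most the lower limit of the actions.

### 1. Limiting paths

In case (a), Eq. (13) gives $\min r\le(t_f/\Lambda)^{1/2}$. In case (b), Eq. (15) gives $\min\sigma_j\le(t_f/\Gamma)^{1/2}$ for some $j$. Every limit of connections with $t_f\to0$ and $t_fW\to\mathcal L^2$ therefore touches the corner or a wall, respectively, and has action at most $\mathcal L^2$.

The action is at least the squared length, with equality only at constant speed. The limit must thus be the shortest such path, traversed at constant speed. This path is unique, where in case (b) we use $m_1<m_2$. Hence the whole sequence converges.

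### 2. The constant term in Eq. (20)

For the lower bound, Sec. V C allows us to consider only connections with $t_fW\le\mathcal D^2+4m_1$. We apply Eq. (10) with angle $\pi$ to $\sigma_2$ and with angle zero to $\sigma_1$:

$$t_fW\ge\mathcal D^2+4m_2-\frac{\pi^2t_f}{S_2},\qquad\text{so}\qquad S_2\le\frac{\pi^2t_f}{4(m_2-m_1)}.$$

By Eq. (15), $S_1\ge2\Gamma-O(t_f)$. Exchanging the two angles now gives

$$W\ge\frac{\mathcal L^2}{t_f}-\frac{\pi^2}{S_1}\ge\frac{\mathcal L^2}{t_f}-\frac{\pi^2}{2\Gamma}-O(t_f).$$

For the upper bound, take $\sigma_2$ linear in time, so that $S_2=t_f/m_2$. Take for $\sigma_1$ the chord profile (11). For $t_f<m_1\Gamma$, its angle $\theta$ can be chosen continuously so that $S_1$ takes any value in $[\Gamma,3\Gamma]$, and then $\pi-\theta=O(t_f)$. Since $\lambda c=1/(\sigma_1\sigma_2)$, Eq. (5) gives

$$0\le\rho(t_f)-\rho_i\,e^{-(S_1+S_2)/2}\le\int_0^{t_f}\frac{dt}{\sigma_1\sigma_2}\le\sqrt{S_1S_2}=O\big(t_f^{1/2}\big).$$

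By continuity, $\rho(t_f)=\rho_f=\rho_ie^{-\Gamma}$ for some $S_1=2\Gamma+O(t_f^{1/2})$. This connection has

$$W=\frac{\mathcal D^2+2m_1(1-\cos\theta)}{t_f}-\frac{\theta^2}{S_1}\le\frac{\mathcal L^2}{t_f}-\frac{\pi^2}{2\Gamma}+O\big(t_f^{1/2}\big).$$

### 3. Reversal of the coupling

In case (c), $\phi_i=-\phi_f$ and $\rho_i=\rho_f$. By Eq. (5), $\rho(t_f)-\rho_i=t_f\,G_{t_f}[\boldsymbol X]$, where

$$G_t[\boldsymbol X]=\int_0^1\lambda\,(c-\rho_i)\exp\Big(-t\int_\xi^1\lambda\,d\xi'\Big)\,d\xi.\tag{A1}$$

We define

$$\mathcal L_*^2=\inf\Big\{\int_0^1|\boldsymbol X'|^2d\xi\;:\;G_0[\boldsymbol X]<0\Big\},\tag{A2}$$

over Lipschitz paths from $\boldsymbol\sigma_i$ to $\boldsymbol\sigma_f$ in the open quadrant.

Consider the two-leg paths of Sec. V C. On them, $r$ is bounded below, so $\lambda$ is bounded wherever $c\ge\rho_i/2$. As ${\rm P}\to{\rm Q}$, $\int\lambda\,d\xi$ diverges, and hence $G_0\to-\infty$. This shows that $\mathcal L_*^2<\mathcal D^2+4m$.

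Let $G_0[\boldsymbol X]<0$. The straight path $\boldsymbol X_0$ has $G_0[\boldsymbol X_0]>0$, because $c>\rho_i$ in its interior. Both signs persist for $G_{t_f}$ when $t_f$ is small, so some convex combination of $\boldsymbol X$ and $\boldsymbol X_0$ is a connection. By convexity, its action does not exceed that of $\boldsymbol X$. Hence $\limsup A\le\mathcal L_*^2$.

Conversely, take connections with $t_f\to0$ and $t_fW\to\liminf A$, and a subsequential limit $\boldsymbol X$. Its action is smaller than $\mathcal D^2+4m$, so it does not touch the walls. Passing to the limit in Eq. (A1) gives $G_0[\boldsymbol X]=0$. In particular, $\boldsymbol X\ne\boldsymbol X_0$, and so $\liminf A>\mathcal D^2$.

The gradient of $\lambda(c-\rho_i)$ does not vanish at $\boldsymbol\sigma_i$, since $\phi_i\ne0$. An arbitrarily small smooth variation of $\boldsymbol X$, supported near $\xi=0$ and fixing the end points, thus makes $G_0<0$. This inequality survives approximation in $H^1$ by Lipschitz paths. Therefore $\mathcal L_*^2\le\int|\boldsymbol X'|^2d\xi\le\liminf A$, which completes Result 1.

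## Appendix B: Strong decoupling

Let $\Lambda\ge2$, and define $\delta\in(0,\pi/4)$ by $\sin2\delta=\eta_i/\Lambda$. Then

$$\phi_f<\delta<|\phi_i|,\qquad\delta\le\frac\pi{4\Lambda},\qquad\phi_f\le\frac\pi4e^{-\Lambda}.$$

We first prove that

$$\Phi(a_-,\Lambda-\ln\Lambda)\le A(t_f)\le\Phi(a_+,\Lambda+2),\qquad a_-=|\phi_i|-\delta,\quad a_+=|\phi_i|+3\phi_f.\tag{B1}$$

We use the time variable $s=\int_0^tr^{-2}dt'$. In terms of it, the radius drops out of both the constraint and the angular part of the work:

$$\frac{d\rho}{ds}=\frac{2(c-\rho)}{c^2},\qquad W=\int\dot r^2\,dt+\int\Big(\frac{d\phi}{ds}\Big)^2ds.\tag{B2}$$

### 1. Lower bound

Given a connection, let $t_1$ be the first time at which $|\phi|=\delta$. Let $s_1$ and $s_2$ be the durations, in the variable $s$, of the parts before and after $t_1$. The angular part of the work is at least $a_-^2/s_1$.

Up to $t_1$ we have $c\le\cos2\delta$, so the averaging property gives $\eta(t_1)\ge\sin2\delta$. By Eq. (13), $s_2\ge\Lambda-\ln\Lambda$. For every real $\theta$, Eq. (10) yields

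$$W\ge\frac{\ell^2(\theta)}{t_f}-\frac{\theta^2}{s_1+s_2}+\frac{a_-^2}{s_1}\ge\frac{\ell^2(\theta)}{t_f}-\frac{(\theta-a_-)^2}{s_2},$$

where the last step is the Cauchy–Schwarz inequality. This proves the first half of Eq. (B1).

### 2. Upper bound

By the intermediate value theorem, there is $\theta\in(a_+,\pi)$ such that

$$\nu\equiv\frac{\theta-a_+}{\Lambda+2}=\frac{r_ir_f\sin\theta}{t_f}.\tag{B3}$$

We take for $r(t)$ the chord profile (11) with this angle. Then $\int\dot r^2dt=\ell^2(\theta)/t_f-\theta\nu$, and the total duration in the variable $s$ is $\theta/\nu=a_+/\nu+\Lambda+2$.

The angle $\phi(s)$ depends on a parameter $\beta\in[\phi_f,2\phi_f]$. All its moves are made at speed $\nu$:

1. Move from $\phi_i$ to $0$, and rest there for a duration $\Lambda+1$.
2. Move to $\beta$, and rest there for a duration $1$.
3. Move to $\phi_f$, and rest there until the end.

The total angle travelled is at most $a_+$. The three stages therefore fit in the available duration, and the angular part of the work is at most $a_+\nu$.

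At the start of the first rest, $1-\rho\le1-\rho_i\le\eta_i^2$. During this rest, $1-\rho$ decays at rate $2$. At its end,

$$1-\rho\le e^{-2}\eta_f^2<\tfrac12\eta_f^2\le1-\rho_f.$$

If $\beta=\phi_f$, then $c\ge\rho_f$ from that moment on, and so $\rho(t_f)>\rho_f$.

If $\beta=2\phi_f$, the relaxation rate during the second rest is at least $2$. At its end,

$$1-\rho\ge(1-e^{-2})(1-\cos4\phi_f)=2(1-e^{-2})\,\eta_f^2>\eta_f^2\ge1-\rho_f.$$

From that moment on $c\le\rho_f$, and so $\rho(t_f)<\rho_f$.

Some intermediate $\beta$ thus gives a connection. Its work satisfies

$$W\le\frac{\ell^2(\theta)}{t_f}-(\theta-a_+)\nu=\frac{\ell^2(\theta)}{t_f}-\frac{(\theta-a_+)^2}{\Lambda+2},$$

which proves the second half of Eq. (B1).

Since $|d\phi/ds|\le\nu$, the speed of this path is at most that of the chord, so $|\dot{\boldsymbol\sigma}|\le(r_i+r_f)/t_f$. Also, $r\le\max(r_i,r_f)$. Equation (3) then gives $\omega_j>0$ under the condition on $t_f$ in Result 2.

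Now let $u_f\to0$ with the initial state, $k_f$ and $t_f/\Lambda$ fixed. Equation (B3) keeps $\theta$ away from $\pi$, so $r$ is bounded below. Moreover, $|\phi|\le\max(|\phi_i|,2\phi_f)$. The paths stay in a fixed compact subset of the quadrant, and Eq. (3) bounds the stiffness.

### 3. Comparison of the two bounds

By periodicity of $\ell^2$, the maximum defining $\Phi(a,L)$ is attained at some $\theta$ with $|\theta-a|\le\pi$. For $L'\le L$, use the trial angle $a'+(\theta-a)\sqrt{L'/L}$ in $\Phi(a',L')$. The quadratic terms coincide, and $\ell^2$ has Lipschitz constant $2r_ir_f$. Hence

$$\Phi(a,L)-\Phi(a',L')\le2r_ir_f\left[|a-a'|+\pi\big(1-\sqrt{L'/L}\big)\right].$$

We have $|a_--\alpha|\le\delta+\phi_f\le\pi/(2\Lambda)$ and $|a_+-\alpha|\le4\phi_f\le\pi e^{-\Lambda}$. Equation (B1) therefore implies

$$-\frac{\frac12+\ln\Lambda}\Lambda\le\frac{A(t_f)-\Phi(\alpha,\Lambda)}{2\pi r_ir_f}\le e^{-\Lambda}+\frac1\Lambda.$$

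Since $\Lambda e^{-\Lambda}\le\ln\Lambda$ for $\Lambda\ge2$, Eq. (22) follows.

## Appendix C: Weak driving

In both limits of Result 3, $\varepsilon\equiv\mathcal D/t_f\to0$. We use the backward time $\tau=t_f-t$. Let $b(\tau)=e^{-2k_f\tau}$, let $\bar b$ be its mean on $[0,t_f]$, and let $\tilde b=b-\bar b$. In both limits, $t_f\bar b$ and $\|\tilde b\|_2$ are bounded above and below by positive constants. Direct integration gives

$$\frac{\|\tilde b\|_2^2}{\bar b^2}=t_f\,[k_ft_f\coth(k_ft_f)-1].\tag{C1}$$

Write $\nabla c(\boldsymbol\sigma_f)=\kappa\,\boldsymbol n$, where $\boldsymbol n$ is a unit vector and $\kappa=2\eta_f/r_f>0$. The vector $\boldsymbol n$ is orthogonal to $\boldsymbol\sigma_f$, so $|\boldsymbol n\cdot\boldsymbol\Delta|=r_i\sin\alpha$. Set

$$v_0=\frac{\bar b\;\boldsymbol n\cdot\boldsymbol\Delta}{\|\tilde b\|_2}=O(\varepsilon),$$

and fix a constant $K$ such that $|v_0|\le(K-1)\varepsilon$.

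Consider the paths from $\boldsymbol\sigma_i$ to $\boldsymbol\sigma_f$ with $\|\boldsymbol h\|_2\le K\varepsilon$. They deviate from the straight path by at most $K\varepsilon\sqrt{t_f}\to0$, so they stay in a fixed compact subset of the quadrant. They also satisfy

$$|\boldsymbol\sigma(t_f-\tau)-\boldsymbol\sigma_f|\le\varepsilon\,(\tau+K\sqrt\tau).$$

By Eq. (7), $M=\int\boldsymbol g\cdot(\boldsymbol\Delta/t_f+\boldsymbol h)\,d\tau$, with

$$\boldsymbol g(\tau)=\exp\Big(-\int_{t_f-\tau}^{t_f}\lambda\,dt\Big)\,\nabla c\big(\boldsymbol\sigma(t_f-\tau)\big).$$

This kernel is bounded by a fixed decaying exponential. On bounded intervals of $\tau$, it converges to $\kappa\,b\,\boldsymbol n$, uniformly over the paths considered. Hence $\boldsymbol g-\kappa\,b\,\boldsymbol n$ tends to zero in both $L^1$ and $L^2$, with the same uniformity. Since $\boldsymbol h$ has zero mean,

$$\frac M\kappa=v_0\|\tilde b\|_2+\int\tilde b\;\boldsymbol n\cdot\boldsymbol h\,d\tau+o(\varepsilon).\tag{C2}$$

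By the Cauchy–Schwarz inequality, $M=0$ forces $\|\boldsymbol h\|_2\ge|v_0|-o(\varepsilon)$. Connections with $\|\boldsymbol h\|_2>K\varepsilon$ satisfy this bound trivially.

Conversely, take $\boldsymbol h=-v\,\boldsymbol n\,\tilde b/\|\tilde b\|_2$ with $|v|\le K\varepsilon$. Then $M/\kappa=(v_0-v)\|\tilde b\|_2+o(\varepsilon)$, so by continuity $M=0$ for some $v=v_0+o(\varepsilon)$. Equation (9) now gives

$$W_{\min}=\frac{\mathcal D^2}{t_f}+v_0^2+o(\varepsilon^2),$$

which is Eq. (23), by Eq. (C1).

The connections just built have $|\dot{\boldsymbol\sigma}|=O(\varepsilon)$ uniformly in time. By Eq. (3), they are eventually confining, and $k=\frac14(\sigma_1^{-2}+\sigma_2^{-2})+o(1)$. This function of $\boldsymbol\sigma$ is convex and the paths approach the straight segment, so $k\le\max(k_i,k_f)+o(1)$. This proves the last statement of Result 3.
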